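# Infimal Convolution TV Methods – A Sharp Lower Bound on Staircasing

Claude

*Autonomous unpublished manuscript*

**Abstract** Benning, Brune, Burger and Müller observed that the infimal convolution of first- and second-order total variation (ICTV) staircases near edges of varying height, where generalized total variation (GTV) performs well. We determine how far this defect can be reduced in two dimensions.

For images whose singular gradient lies on a closed null set, we compute exactly the worst-case limiting gradient error away from the edges, under the standard a priori parameter choice and for any number of Bregman iterations. For every infimal convolution of TV with a higher-order seminorm satisfying a compactness condition, this error is at least twice a number $W(f)$. For piecewise smooth images on simply connected domains, $W(f)$ is the optimal transport cost of the tangential derivative of the jump. As the second-order weight tends to zero, the error of ICTV tends to $2W(f)$ and that of GTV tends to zero. For the variational model, and for Bregman iterations with halving parameters, the lower bound also holds for Baire-generic noise of arbitrarily small size.

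**Keywords** Total Variation Regularization, Infimal Convolution, Staircasing, Optimal Transport, Bregman Iteration

## 1 Introduction

The ROF model (cf. [ROF92]) preserves edges but turns noisy slopes into staircases. Two standard remedies keep the variational form

$$u=\arg\min_{u\in L^2(\Omega)}\Big\{\tfrac12\|u-y\|^2+\alpha J(u)\Big\}\tag{1.1}$$

and modify the functional $J$. The ICTV model (cf. [CL97]) splits the image into a first-order and a second-order part. The GTV model, also called TGV (cf. [BKP10, SST11]), splits its gradient.

The two models were compared in [BBBM13]. There the functionals are shown to coincide in one dimension and to be equivalent on rectangles. A formal computation traces their difference to edges along which the jump is not constant. In the experiments, ICTV retains artifacts on such images even after Bregman iteration (cf. [OBG+05]). This leaves open whether a better weight, more iterations or another higher-order term could remove them.

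We show that the obstruction is the number

$$W(f):=\inf_{w\in W^{1,1}(\Omega)}\int_\Omega|\nabla f-\nabla w|\,dx,\tag{1.2}$$

where $\nabla f$ is the absolutely continuous part of $Df$. Our main results are the following.

- For generic data, the first-order part of an infimal convolution reconstruction has zero gradient almost everywhere. Both the absolutely continuous and the singular part of the gradient error are then at least $W(f)$ (Theorem 2).
- Let the edges of $f$ form a closed null set, let $t=\sum_k1/\alpha_k\to\infty$ be the total time of the Bregman iteration, and let the noise satisfy $t\|n\|^2\to0$. Then the worst limiting gradient error away from the edges has an exact formula (Theorem 3). Its infimum over the infimal convolutions of Section 2.1 is $2W(f)$, and its infimum over the GTV weights is zero.
- For isotropic ICTV, no data and no Bregman iterate produce a straight edge of positive, varying height with bounded slopes on both sides (Theorem 4).

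On the ramp-in-a-square image of [BBBM13, Section 2.5], with a sufficiently wide flat frame, none of these infimal convolutions improves on ROF at all. Anisotropic GTV has limiting error zero there for all small weights.

Staircasing of ROF has been proved in several forms (cf. [Nik00, Jal16]). Closest to our viewpoint is the one-dimensional example in [DFLM09, Section 4], where a small perturbation of a ramp survives denoising. For ICTV the effect is documented numerically in [SST11, BH20], and [BBG19] obtains ICTV as the limit of an infinite penalty on the curl. Jump inclusion theorems (cf. [Val17, CŁ23]) compare the reconstruction with the data, so they do not control edges triggered by noise. Parameter limits for fixed data are studied in [PV15, Val17]. We know of no earlier positive lower bound for the staircasing of ICTV that is independent of its weights. Borrowed techniques are credited where they are used.

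Section 2 relates $W$ to the functionals and to optimal transport. Section 3 treats generic data, Section 4 treats Bregman iterations, and Section 5 evaluates examples.

## 2 Higher-Order TV Functionals and the Gap between Them

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, so that $BV(\Omega)\subset L^2(\Omega)$. We write $\|\cdot\|$ for the $L^2$-norm and $Du=\nabla u\,dx+D^su$. For standard facts on $BV$ we refer to [AFP00].

Vectors and matrices carry arbitrary fixed norms $|\cdot|$, and $|\cdot|_*$ is the dual vector norm. *Anisotropic* refers to the entrywise $\ell^1$-norms used in [BBBM13], and *isotropic* to the Euclidean norms.

### 2.1 A Common Form

We consider functionals

$$J(u)=\min_{\xi\in L^1(\Omega;\mathbb R^2)}\big\{|Du-\xi|(\Omega)+Q(\xi)\big\},\tag{2.1}$$

with $J=\infty$ outside $BV(\Omega)$. Here $Q$ is a lower semicontinuous seminorm on $L^1(\Omega;\mathbb R^2)$ with values in $[0,\infty]$. We always assume that $Q$ vanishes on a finite-dimensional space $N$, and that $\{Q\le1\}$ lies in the sum of $N$ and a compact set.

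We call $J$ *additive* if $Q$ is finite only on gradients of $W^{1,1}$-functions. Then $J$ is the infimal convolution of TV and $w\mapsto Q(\nabla w)$. The basic examples are:

- $\mathrm{TV}$, where $Q$ is finite only at zero;
- $\mathrm{ICTV}_\beta$, where $Q(\nabla w)=\beta|D^2w|(\Omega)$, and its analogues with $D^lw$, $l\ge2$;
- $\mathrm{GTV}_\beta$, where $Q(\xi)=\beta|E\xi|(\Omega)$ and $E$ is the symmetrized derivative.

The first two are additive. The assumption on $Q$ follows from the Poincaré and Poincaré–Korn inequalities and from the compact embeddings of $BV$ and $BD$ into $L^1$ (cf. [Tem85]).

A minimizer in (2.1) is called an *optimal field* for $u$.

**Lemma 1 (Compactness)** *Optimal fields exist, and $J$ is a lower semicontinuous seminorm on $L^2(\Omega)$. Let $u^i\to u$ in $L^2$ with $J(u^i)\to J(u)<\infty$, and let $\xi^i$ be optimal for $u^i$. Along a subsequence, $\xi^i$ converges in $L^1$ to an optimal field $\xi$ for $u$, and*

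$$\limsup_i|Du^i-\xi^i|(F)\le|Du-\xi|(F)\quad\text{for all compact }F\subset\Omega.\tag{2.2}$$

*Proof* Suppose that $u^i\to u$ and that both terms in (2.1) are bounded along $(u^i,\xi^i)$. Write $\xi^i$ as the sum of $\nu^i\in N$ and a relatively compact sequence. Since $Du^i$ and $Du^i-\xi^i$ are bounded as distributions, so is $\nu^i$. Hence $\nu^i$ is bounded in $N$, and $\xi^i$ is relatively compact in $L^1$.

Both terms in (2.1) are lower semicontinuous, which gives existence and the lower semicontinuity of $J$. If $J(u^i)\to J(u)$, each term must converge separately and the limit field is optimal. Convergence of the total masses, together with lower semicontinuity on the open set $\Omega\setminus F$, yields (2.2). ∎

By Lemma 1 we can define

$$S_J(u):=\max\Big\{\int_\Omega|\nabla u-\xi|\,dx\ \Big|\ \xi\text{ optimal for }u\Big\}.$$

This is the amount of slope that $J$ may leave to its first-order term. Every optimal field satisfies

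$$J(u)=|D^su|(\Omega)+\int_\Omega|\nabla u-\xi|\,dx+Q(\xi),\tag{2.3}$$

so the maximum is attained by the optimal fields with least $Q$.

We set $K:=\partial J(0)\subset L^2(\Omega)$. Then $J=\sup_{g\in K}\langle g,\cdot\rangle$, and $g\in\partial J(u)$ means that $g\in K$ and $\langle g,u\rangle=J(u)$.

### 2.2 Functional Estimates

**Theorem 1 (Exact gap)** *Let $f\in BV(\Omega)$.*

*(i) $W(f)\le\min\{\|\nabla f\|_{L^1},|D^sf|(\Omega)\}$.*

*(ii) As $\beta\to0$,*
$$\mathrm{GTV}_\beta(f)\to|D^sf|(\Omega),\qquad \mathrm{ICTV}_\beta(f)\to|D^sf|(\Omega)+W(f).$$

*(iii) $S_J(f)\ge W(f)$ for every additive $J$. As $\beta\to0$, $S_{\mathrm{ICTV}_\beta}(f)\to W(f)$ and $S_{\mathrm{GTV}_\beta}(f)\to0$.*

*Proof* (i) The first bound follows from $w=0$. For the second, take a locally finite partition of unity $\zeta_j\in C_c^\infty(\Omega)$ and mollifiers $\rho_j$, and set $w=\sum_j\rho_j*(\zeta_jf)$. Then

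$$\nabla w=\sum_j\rho_j*(\zeta_j\nabla f+f\nabla\zeta_j)+\sum_j\rho_j*(\zeta_jD^sf).$$

For small enough radii, $w$ is integrable and the first sum is arbitrarily close to $\nabla f$ in $L^1$. The second sum has $L^1$-norm at most $|D^sf|(\Omega)$.

(ii) We exchange the infima over $\beta$ and $\xi$. Smooth fields are dense in $L^1$, and $C^\infty(\overline\Omega)$ is dense in $W^{1,1}$, which gives the two limits.

(iii) Optimal fields of an additive $J$ are gradients, so $S_J(f)\ge W(f)$. By (2.3) we have $S_J(f)\le J(f)-|D^sf|(\Omega)$, and (ii) applies. ∎

If $D^sf\ne0$, the ratio $\mathrm{ICTV}_\beta(f)/\mathrm{GTV}_\beta(f)$ therefore tends to a number in $[1,2]$. Section 5.2 shows that the value 2 occurs.

### 2.3 The Gap as a Transport Cost

Let $x^\perp=(x_2,-x_1)$ and $\nabla^\perp\psi=(\nabla\psi)^\perp$. Let $\mathcal A$ be the set of Lipschitz functions $\psi$ with $\psi=0$ on $\partial\Omega$ and $|\nabla^\perp\psi|_*\le1$.

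**Proposition 1** *Let $\Omega$ be simply connected and $f\in BV(\Omega)$. Then*

$$W(f)=\max_{\psi\in\mathcal A}\int_\Omega\nabla f\cdot\nabla^\perp\psi\,dx.\tag{2.4}$$

*Suppose that finitely many $C^1$ arcs, with union $\Gamma$, divide $\Omega$ into Lipschitz subdomains on whose closures $f$ is $C^1$. Let $\tau$ be a unit tangent of each arc, and let $[f]$ be the left trace minus the right trace. Then*

$$W(f)=\max_{\psi\in\mathcal A}\int_\Gamma\psi\,\partial_\tau[f]\,d\mathcal H^1.\tag{2.5}$$

*In particular, $W(f)=0$ if and only if the jump is constant along every edge between two junctions.*

*Proof* By the Hahn–Banach theorem, $W(f)$ is the maximum of $\int\nabla f\cdot p$ over all $p$ with $|p|_*\le1$ that annihilate gradients. Such a field, extended by zero, is divergence-free in $\mathbb R^2$. It therefore equals $\nabla^\perp\psi$ for a Lipschitz function that vanishes on the connected complement of $\Omega$. The converse is immediate, which proves (2.4).

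On each subdomain $P$, Stokes' theorem gives $\int_P\nabla f\cdot\nabla^\perp\psi=-\int_{\partial P}\psi\,df$. We sum over $P$ and replace $\psi$ by $-\psi$. ∎

Formula (2.5) is the Kantorovich–Rubinstein dual of a transport problem. Mass is carried from the places where the jump grows to those where it decreases. The cost is $|(x-x')^\perp|$, and $\partial\Omega$ acts as a free reservoir.

The same duality describes minimal connections between topological defects (cf. [BCL86]). Theorem 1(i) has a counterpart in the lifting of circle-valued maps (cf. [DI03]).

## 3 Generic Staircasing

For $v\in BV(\Omega)$, $\delta>0$ and $s\in[0,1)$ we define the quantized image

$$v_{\delta,s}:=\delta\lfloor v/\delta+s\rfloor.$$

The values of $v_{\delta,s}-v$ lie in an interval of length $\delta$ containing zero. Moreover $Dv_{\delta,s}=\delta\sum_{m\in\mathbb Z}D\chi_{\{v\ge\delta(m-s)\}}$. A direct integration and the coarea formula give

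$$\int_0^1v_{\delta,s}\,ds=v,\qquad\int_0^1|Dv_{\delta,s}|(B)\,ds\le|Dv|(B)\tag{3.1}$$

for every Borel set $B\subset\Omega$. For almost every $s$ we thus have $v_{\delta,s}\in BV(\Omega)$ and $\nabla v_{\delta,s}=0$.

The next proof combines the splitting of subgradients of an infimal convolution (cf. [BIM22]) with the level set structure of TV. Its category argument parallels the one for monotone functions in [Zam81].

**Theorem 2 (Generic staircasing)** *Let $J$ be additive and $\alpha>0$. Let $G_\alpha$ be the set of data $y\in L^2(\Omega)$ for which the solution $u$ of (1.1) satisfies $S_J(u)=0$. Then $G_\alpha$ is a $G_\delta$ set, and every $y\in L^2(\Omega)$ can be moved into $G_\alpha$ by a perturbation of arbitrarily small supremum norm. For all $y\in G_\alpha$ and $f\in BV(\Omega)$,*

$$\|\nabla u-\nabla f\|_{L^1}\ge W(f),\qquad|D^su-D^sf|(\Omega)\ge W(f).\tag{3.2}$$

*Proof* *Density.* Let $u$ be the solution for $y$, and let $g=(y-u)/\alpha\in\partial J(u)$. Choose an optimal field $\xi=\nabla w$ with least $Q$, and set $v=u-w$. The inequalities $\langle g,v\rangle\le\mathrm{TV}(v)$ and $\langle g,w\rangle\le Q(\xi)$ add up to an equality, so both are equalities.

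By (3.1), the nonnegative function $s\mapsto\mathrm{TV}(v_{\delta,s})-\langle g,v_{\delta,s}\rangle$ has integral zero. Fix an $s$ at which it vanishes, and set $\tilde u=v_{\delta,s}+w$. Then

$$J(\tilde u)\le\mathrm{TV}(v_{\delta,s})+Q(\xi)=\langle g,\tilde u\rangle\le J(\tilde u).$$

Thus $g\in\partial J(\tilde u)$, and $\tilde u$ solves (1.1) for the data $\tilde y=\tilde u+\alpha g$. These satisfy $\|\tilde y-y\|_\infty\le\delta$.

Now let $\tilde\xi$ be any optimal field for $\tilde u$. Since $\nabla\tilde u=\xi$, equation (2.3) gives

$$\|\xi-\tilde\xi\|_{L^1}+Q(\tilde\xi)=Q(\xi).$$

By the triangle inequality, $\tilde\xi$ is then also optimal for $u$. The choice of $\xi$ implies $Q(\tilde\xi)\ge Q(\xi)$, and hence $\tilde\xi=\xi$. Therefore $\tilde y\in G_\alpha$.

*The $G_\delta$ property.* For any field $\xi$ we have

$$\int_\Omega\min\{|\nabla u-\xi|,1\}\,dx=\inf_{F\text{ compact}}\big\{|Du-\xi|(F)+\operatorname{meas}(\Omega\setminus F)\big\}.\tag{3.3}$$

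The inequality "$\le$" is clear. For the converse, remove from $\{|\nabla u-\xi|\le1\}$ a null set carrying $D^su$, and exhaust the remainder by compact sets.

Let $\Psi(y)$ be the supremum of (3.3) over the optimal fields of the solution $u$. Both $u$ and $J(u)=\langle y-u,u\rangle/\alpha$ depend continuously on $y$. By Lemma 1 and (3.3), $\Psi$ is upper semicontinuous. Hence $G_\alpha=\bigcap_m\{\Psi<1/m\}$ is a $G_\delta$ set.

*The estimates.* For $y\in G_\alpha$ the field $\nabla u$ is optimal, so it is the gradient of a $W^{1,1}$-function. Thus $W(f)=W(f-u)$, and Theorem 1(i) gives (3.2). ∎

## 4 Bregman Iteration

Given parameters $\alpha_k>0$, we set $g_0=0$ and

$$u_k=\arg\min_u\Big\{\tfrac12\|u-y-\alpha_kg_{k-1}\|^2+\alpha_kJ(u)\Big\},\qquad g_k=g_{k-1}+\frac{y-u_k}{\alpha_k}.\tag{4.1}$$

Then $g_k\in\partial J(u_k)$. The *total time* is $t_k=\sum_{j\le k}1/\alpha_j$. The first step is (1.1), and constant $\alpha_k$ gives the scheme of [BBBM13].

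**Corollary 1** *Let $J$ be additive and $\alpha_{k+1}\le\alpha_k/2$ for all $k$. For all data in a dense $G_\delta$ subset of $L^2(\Omega)$, every iterate satisfies $S_J(u_k)=0$, and hence (3.2).*

*Proof* The subgradient $g_k$ is the projection of $g_{k-1}+y/\alpha_k$ onto $K$. By induction it is $t_k$-Lipschitz in $y$. Since $\alpha_kt_{k-1}<1$, the map $y\mapsto y+\alpha_kg_{k-1}(y)$ is a homeomorphism of $L^2(\Omega)$. We intersect the preimages of the sets $G_{\alpha_k}$ and apply Baire's theorem. ∎

From now on the parameters are arbitrary.

### 4.1 An Error Estimate

The following is a version of Güler's estimate for the proximal point method (cf. [Gül91]).

**Lemma 2** *Let $z\in BV(\Omega)$, $g\in K$ and $t=t_k$, and define $B\ge0$ by*

$$B^2=\|g\|^2+2t\big(J(z)-\langle g,z\rangle\big)+t^2\|y-z\|^2.$$

*Then $t\|y-u_k\|\le B$ and $\|g_k\|\le3B$.*

*Proof* Write $r_j=\|y-u_j\|$, $d_j=\|g-g_j\|$, $\gamma=J(z)-\langle g,z\rangle$ and $\varepsilon=\|y-z\|$.

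Monotonicity of $\partial J$ gives $\langle y-u_j,u_j-u_{j-1}\rangle\ge0$, so $r_j$ is nonincreasing. From $\langle g_j-g_{j-1},u_j\rangle\ge0$ we obtain $\langle g_j-g_{j-1},y\rangle\ge r_j^2/\alpha_j$. Using also $\langle g_j-g,u_j\rangle\ge0$, we find for $j\le k$

$$\langle g-g_j,y-u_j\rangle\ge\langle g-g_k,y\rangle+\langle g_k-g_j,y\rangle\ge-\gamma-\varepsilon d_k+(t-t_j)r_k^2.$$

After multiplication by $2/\alpha_j$, the left-hand side equals $d_{j-1}^2-d_j^2-r_j^2/\alpha_j^2$. We sum over $j$ and use $\sum_j\big(2(t-t_j)/\alpha_j+1/\alpha_j^2\big)=t^2$. This yields

$$(d_k-t\varepsilon)^2+t^2r_k^2\le B^2,$$

which implies both claims. ∎

### 4.2 The Exact Amount of Staircasing

Let $f\in BV(\Omega)$, and assume that $D^sf$ is concentrated on a relatively closed Lebesgue null set $\Gamma$.

A *schedule* assigns to each $i\in\mathbb N$ a finite list of parameters, with total time $T_i\to\infty$. Let $u^i$ be the last iterate for the data $f+n^i$. We call the noise *admissible* if $T_i\|n^i\|^2\to0$. For a single step this is the usual condition $\|n\|^2/\alpha\to0$. The limiting error away from the edges is

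$$\mathrm{Err}:=\sup_{F\subset\Omega\setminus\Gamma\text{ compact}}\ \limsup_{i\to\infty}|D(u^i-f)|(F).$$

**Theorem 3 (Exact worst case)** *Let $J$ be as in Section 2.1, let $f$ be as above, and fix any schedule.*

*(i) For all admissible noise, $u^i\to f$ in $L^2$ and $\mathrm{Err}\le2S_J(f)$.*

*(ii) There is noise with $T_i\|n^i\|_\infty^2\to0$ for which $\mathrm{Err}=2S_J(f)$.*

*(iii) Let $J$ be additive, let the noise be admissible, and let $S_J(u^i)=0$ for all $i$. Then $\mathrm{Err}\ge2W(f)$, and the singular part alone satisfies $\sup_F\limsup_i|D^su^i|(F)\ge W(f)$.*

For single steps or halving parameters, Theorem 2 and Corollary 1 show that (iii) applies to generic noise below any prescribed admissible noise levels, however small.

*Proof* Since $J=\sup_{g\in K}\langle g,\cdot\rangle$, we can choose $\hat g^i\in K$ with $\langle\hat g^i,f\rangle\to J(f)$ and $\|\hat g^i\|^2/T_i\to0$.

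(i) Lemma 2 with $z=f$ and $g=\hat g^i$ gives $B=o(\sqrt{T_i})$. Hence $\|u^i-f\|=o(T_i^{-1/2})$, and the last subgradient satisfies $\|g^i\|=o(\sqrt{T_i})$. It follows that

$$J(u^i)=\langle g^i,u^i\rangle\le J(f)+\|g^i\|\,\|u^i-f\|=J(f)+o(1).$$

By lower semicontinuity, $J(u^i)\to J(f)$.

Fix a compact $F\subset\Omega\setminus\Gamma$, and apply Lemma 1 to a subsequence that realizes the upper limit. Splitting $D(u^i-f)=(Du^i-\xi^i)+(\xi^i-Df)$, we obtain

$$\limsup_i|D(u^i-f)|(F)\le2\int_F|\nabla f-\xi|\,dx\le2S_J(f).$$

(ii) *Step 1: Noise that costs no energy.* We use the sawtooth construction known from structured deformations (cf. [CF97]). Let $\xi$ attain $S_J(f)$, and set $a=\nabla f-\xi$. By [Alb91, Theorem 3], every integrable field is the absolutely continuous gradient of an $SBV$-function. We choose $V\in SBV(\Omega)$ with $\nabla V=a$, and denote its jump set by $\Sigma$.

For almost every $s$, the function $n=V_{\delta,s}-V$ satisfies $\nabla(f+n)=\xi$. On $\Sigma$ its jump is at most $\delta$. Its average absolute jump over $s$ is also at most $2|[V]|$, because quantization is monotone and has mean $V$. Applying (3.1) on $\Omega\setminus\Sigma$, we get

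$$\int_0^1|D^sn|(\Omega)\,ds\le\int_\Omega|a|\,dx+C\int_\Sigma\min\{\delta,2|[V]|\}\,d\mathcal H^1.$$

The last term tends to zero with $\delta$ by dominated convergence. Choosing $s=s(\delta)$ suitably, we obtain functions $n_\delta$ with $\|n_\delta\|_\infty\le\delta$ and

$$J(f+n_\delta)\le|D^sf|(\Omega)+|D^sn_\delta|(\Omega)+Q(\xi)\le J(f)+o(1)\quad\text{as }\delta\to0.$$

*Step 2: The iteration retains this noise.* Uniformly in $\delta\le T_i^{-1/2}$, we have

$$J(f+n_\delta)-\langle\hat g^i,f+n_\delta\rangle\to0.$$

Lemma 2 with $y=z=f+n_\delta$ therefore bounds the residual by $\omega_iT_i^{-1/2}$, where $0<\omega_i\to0$ does not depend on $\delta$. Set $\delta_i=\sqrt{\omega_i/T_i}$ and $n^i=n_{\delta_i}$. Then $T_i\|n^i\|_\infty^2\to0$ and

$$\|u^i-f-n^i\|=o(\delta_i).\tag{4.2}$$

*Step 3: The gradient error.* By the proof of (i) and Lemma 1, a subsequence of the measures $|D(u^i-f)|$ converges weakly-$*$ to a finite measure $\mu$. Fix $h\in\mathbb R^2$ and $0\le\zeta\in C_c(\Omega)$, and put $\Delta^i\varphi=(\varphi(\cdot+\delta_ih)-\varphi)/\delta_i$. The translation estimate in $BV$ and (4.2) give

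$$\limsup_i\int\zeta\,|\Delta^in^i|\,dx\le|h|_*\int\zeta\,d\mu.\tag{4.3}$$

On the support of $\zeta$, the sequence $\Delta^in^i$ has two properties:

- It tends to zero weakly-$*$ in $L^\infty$, since $n^i/\delta_i$ is bounded and translation is continuous in $L^1$.
- It equals $M^i-\Delta^iV$, where $M^i$ is integer-valued and $\Delta^iV\to\sigma:=a\cdot h$ in measure. The convergence holds because almost every slice of $V$ in direction $h$ is differentiable almost everywhere.

On the set $A=\{0<\sigma<1\}$ consider $H(X)=|X|-(1-2\sigma)X$. This function is nonnegative and 2-Lipschitz. For every integer $M$ we have $H(M-\sigma)\ge2\sigma(1-\sigma)$, since $H$ is convex and equality holds at $M=0$ and $M=1$. By the first property, the linear term of $H$ does not contribute in the limit. By the second property and Fatou's lemma,

$$\liminf_i\int_A\zeta\,|\Delta^in^i|\,dx=\liminf_i\int_A\zeta\,H(\Delta^in^i)\,dx\ge2\int_A\zeta\,\sigma(1-\sigma)\,dx.$$

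We insert this into (4.3), replace $h$ by $\varepsilon h$, divide by $\varepsilon$ and let $\varepsilon\to0$. The result is $|h|_*\,\mu\ge2(a\cdot h)_+\,dx$. Taking a countable dense set of directions gives $\mu\ge2|a|\,dx$.

For open $U\Subset\Omega\setminus\Gamma$ we conclude that $\mathrm{Err}\ge\mu(U)\ge2\int_U|a|$. Since $\Gamma$ is a null set, $\mathrm{Err}\ge2S_J(f)$.

(iii) Here $\nabla u^i$ is optimal for $u^i$. By Lemma 1, a subsequence converges in $L^1$ to an optimal field $\nabla w$ for $f$. Then $D^su^i\to Df-\nabla w$ as distributions. For open $U\Subset\Omega\setminus\Gamma$, the lower limits of $|D^su^i|(U)$ and of $\int_U|\nabla u^i-\nabla f|$ are both at least $\int_U|\nabla f-\nabla w|$. The two quantities add up to $|D(u^i-f)|(U)$. Letting $U$ increase proves the claim. ∎

Combining Theorems 1 and 3 gives the sharp bound.

**Corollary 2** *For $f$ as above and any schedule, let $\mathrm{Err}^*(J)$ be the largest error over admissible noise. Then*

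$$\inf_{J\text{ additive}}\mathrm{Err}^*(J)=\lim_{\beta\to0}\mathrm{Err}^*(\mathrm{ICTV}_\beta)=2W(f),\qquad\lim_{\beta\to0}\mathrm{Err}^*(\mathrm{GTV}_\beta)=0.$$

### 4.3 Edges of Isotropic ICTV Reconstructions

In the isotropic case there is also an obstruction that needs no noise. It applies to every iterate of (4.1), since each iterate has a subgradient in $L^2$.

**Theorem 4** *Let $J$ be the isotropic $\mathrm{ICTV}_\beta$, and let $\partial J(u)\ne\emptyset$. Let $I$ be an open interval such that, in suitable coordinates, $I\times\{0\}\Subset\Omega$. Suppose that the traces of $u$ on this segment satisfy $u^+>u^-$ almost everywhere. If $u^+-u^-$ is not constant, then*

$$\lim_{r\to0}\frac1r|Du|(C_r)=\infty,\qquad C_r:=I\times\{0<|x_2|<r\}.$$

The proof is the blow-up argument for sets with curvature in $L^2$ (cf. [GMT93]). It uses two classical facts (cf. [Giu84, Lemma 9.1 and its proof, and Chapter 17]):

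- Sets that minimize perimeter in every ball, up to errors tending to zero, subconverge to an entire minimizer, together with their perimeter measures.
- In the plane, a nontrivial entire minimizer is a half-plane.

*Proof* Let $g\in\partial J(u)$, let $\nabla w$ be optimal, and set $v=u-w$. As in Theorem 2, $g\in\partial\mathrm{TV}(v)$. By the coarea formula, almost every level set $E_\lambda=\{v>\lambda\}$ minimizes $\mathrm{Per}(E;\Omega)-\int_Eg$. Since $\nabla w\in BV$, we have $[v]=[u]$ and $\int_{C_r}|\nabla w|=O(r)$.

Suppose the claim fails. By the coarea formula and Fatou's lemma,

$$\liminf_{r\to0}r^{-1}\mathrm{Per}(E_\lambda;C_r)<\infty\quad\text{for almost every }\lambda.\tag{4.4}$$

The one-sided traces of $\chi_{E_\lambda}$ are limits of its averages over $0<\pm x_2<r$. By (4.4) they lie in $BV(I)$. Thus, for almost every $\lambda$, the set $A_\lambda=\{v^-<\lambda<v^+\}$ is a finite union of intervals up to a null set. The perimeter measure of $E_\lambda$ on the segment is the length measure on $A_\lambda$.

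Since $[v]=\int\chi_{A_\lambda}\,d\lambda$ is not constant, we can choose such a $\lambda$ for which $A_\lambda$ has an endpoint $x_0$ inside $I$. Rescale $E_\lambda$ around $x_0$ by $1/\rho$. In the ball of radius $R$, the rescaled set minimizes perimeter up to the error $\sqrt\pi R\,\|g\|_{L^2(B_{R\rho}(x_0))}$, which tends to zero with $\rho$. Every limiting perimeter measure dominates the length measure on a half-axis, so it is the length measure on the whole axis.

Fix $\varepsilon>0$. Consider the rectangle of length $\rho$ and half-height $\varepsilon\rho$ on the side of $x_0$ opposite to $A_\lambda$. For all small $\rho$ it contains perimeter at least $\rho/2$, and none of this lies on the segment. The lower limit in (4.4) is therefore at least $1/(2\varepsilon)$ for every $\varepsilon$, a contradiction. ∎

## 5 Exact Values

Let $\Omega=(-L,L)^2$ with $L>1$, and let $D=(-1,1)^2$. We fix $\eta\in C_c^\infty(-L,L)$ with $0\le\eta\le1$ and $\eta=1$ on $[-1,1]$.

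### 5.1 A Ramp in a Square

Let $f=(b+x_1)\chi_D$ with $b\in\mathbb R$. This is the example of [BBBM13, Section 2.5] on a flat background. For both the anisotropic and the isotropic norm,

$$W(f)=4\min\{1,L-1\}.$$

The upper bound follows from (1.2) with $w=0$ and with $w=\max\{-1,\min\{x_1,1\}\}$. The lower bound follows from (2.4) with

$$\psi=\operatorname{sign}(x_2)\min\{|x_2|,\,L-|x_1|,\,L-|x_2|\}.$$

For $L\ge2$ we get $W(f)=4=\|\nabla f\|_{L^1}$. Since $J\le\mathrm{TV}$, equation (2.3) and Theorem 1(iii) give $S_J(f)=4$. Hence *every additive model has $\mathrm{Err}^*=8$, exactly as ROF does.*

For anisotropic GTV, choose $\phi\in C_c^\infty(-L,L)$ with $|\phi|\le1$ and $\phi(\pm1)=\mp1$. Define a symmetric field $q$ by

$$q_{11}=\phi(x_1)\eta(x_2),\qquad q_{12}=\eta(x_1)\phi(x_2),\qquad q_{22}=0.$$

Then $\int q:dE\nabla f=|E\nabla f|(\Omega)$. Integration by parts gives

$$|E\xi|(\Omega)\ge|E\nabla f|(\Omega)-C\|\xi-\nabla f\|_{L^1}$$

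for all $\xi$, with $C=C(L)$. For $\beta<1/C$ the only optimal field is $\nabla f$, and hence $\mathrm{Err}^*(\mathrm{GTV}_\beta)=0$.

### 5.2 The Factor Two

Let $L\ge2$ and $f=(1-|x_1|)\chi_D$, so that $|D^sf|(\Omega)=2$ for both norms. The values $\psi(x_1,\pm1)=\mp x_1$ for $|x_1|\le1$ and $\psi=0$ on $\partial\Omega$ are 1-Lipschitz for the Euclidean distance. They therefore extend to an element of $\mathcal A$, and (2.4) gives $W(f)\ge2$. Thus Theorem 1(i) is sharp, and $\mathrm{ICTV}_\beta(f)/\mathrm{GTV}_\beta(f)\to2$.

### 5.3 A Hip Roof

The limit zero for GTV in Corollary 2 need not be attained, even when $W(f)=0$. Take the anisotropic norms, $L=2$, and the continuous piecewise affine image

$$f=\max\{|x_1|,\ x_2,\ |x_1|+x_2-1\}.$$

**Proposition 2** *For this image, $\mathrm{Err}^*(\mathrm{GTV}_\beta)>0$ for every $\beta>0$, whereas $\mathrm{Err}^*(\mathrm{ICTV}_\beta)=0$ for all small $\beta$.*

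*Proof* Let $P=\{|x_1|<x_2<\varepsilon\}$ with $\varepsilon<\min\{1,2\beta\}$, and let $\xi=\nabla f-e_2\chi_P$. Compared with $\nabla f$, the masses of $D_1\xi_1$ and $D_2\xi_2$ are unchanged. The mass of $D_1\xi_2+D_2\xi_1$ on the slanted sides of $P$ drops from $4\varepsilon$ to $2\varepsilon$. The energy in (2.1) thus changes by $\varepsilon^2-2\beta\varepsilon<0$. Hence $\nabla f$ is not optimal, and $S_{\mathrm{GTV}_\beta}(f)>0$.

For ICTV, set $q_{11}=\eta(x_1)$, $q_{22}=\eta(x_2)$ and $q_{12}=q_{21}=-\operatorname{sign}(x_1)\eta(x_2)$. The measures $D_{11}f$ and $D_{22}f$ are nonnegative and supported in $\{|x_1|\le1\}$ and $\{0\le x_2\le1\}$, respectively. The measure $D_{12}f$ lives on $\{x_2=|x_1|\le1\}$ and has sign $-\operatorname{sign}(x_1)$. Hence $\int q:dD^2f=|D^2f|(\Omega)$.

In $\int q:dD^2(w-f)$ we integrate the $q_{11}$-term by parts in $x_1$ and the other terms in $x_2$. This gives

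$$|D^2w|(\Omega)\ge|D^2f|(\Omega)-C\|\nabla w-\nabla f\|_{L^1}.$$

Thus $S_{\mathrm{ICTV}_\beta}(f)=0$ for $\beta<1/C$. Both claims now follow from Theorem 3. ∎

## 6 Conclusion and future directions

The defect of ICTV observed in [BBBM13] belongs to the additive decomposition itself. Within the class of Section 2.1, no higher-order term and no Bregman schedule brings the worst-case limiting gradient error below $2W(f)$. ICTV with small weights already approaches this value. GTV passes below it because its auxiliary field need not be a gradient.

Two questions remain open. For Bregman iterations with a constant parameter we have proved the lower bound for worst-case admissible noise, but not for generic noise or for the discrepancy principle. Moreover, Baire genericity does not imply an almost sure statement, so the behaviour under Gaussian noise needs a separate analysis.
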